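# Asymptotic Freeness of Layerwise Jacobians at Unbounded Depth: Two Weight Matrices Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free probability predicts the singular values of the Jacobian of a deep network. The prediction is known when the depth stays fixed as the width grows. A recurrent network, however, has finitely many weight matrices and runs for arbitrarily long. We prove that the free prediction for the singular value exponents holds uniformly over all large depths as soon as the network switches at random between two fixed Haar orthogonal or Gaussian weight matrices. No noise is added to the neurons, and the Jacobians of the activations may depend arbitrarily on the weights and on the past. In the orthogonal case the second matrix may be arbitrarily close to the first and may be used arbitrarily rarely. In particular, the Lyapunov spectrum of random products of two fixed large Gaussian matrices obeys Newman's triangle law. The key is that repeated use of one matrix drives every subspace into a family of small metric entropy. A single use of the other matrix then puts this whole family in general position.

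## 1 Introduction

The input-output Jacobian of a multilayer perceptron (MLP) of width $N$ and depth $L$ is a product of $L$ layerwise Jacobians. Its singular values decide which gradients vanish and which explode. Pennington, Schoenholz and Ganguli [17] computed their distribution by assuming that the layerwise Jacobians are asymptotically free. Collins and Hayase [5] proved this assumption for independent Haar orthogonal weights, with $L$ fixed and $N\to\infty$.

The interest of the theory lies in large depth, and the deepest networks reuse their weights. The invariance used in [5] replaces $W$ by $WU$, where $U$ fixes the vector on which $W$ acts. Once $W$ has acted on $N$ linearly independent vectors, no such $U\neq I$ remains.

Nor can one pass formally from fixed depth to large depth. Take powers of $\operatorname{diag}(2I_{N/2},\frac12 I_{N/2})$ and insert after each factor one of the transpositions $(i,i+N/2)$, in cyclic order. At fixed depth the product changes by a matrix of bounded rank, so no limit spectral distribution changes. Yet all Lyapunov exponents become zero.

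We show that one random bit per layer excludes this behavior.

### 1.1 Main Results

Draw $Q\ge2$ weight matrices $W_a$ and biases $b_a$ once, and keep them fixed. Given random letters $\omega_\ell\in\{1,\dots,Q\}$, set
$$h^\ell=W_{\omega_\ell}x^{\ell-1}+b_{\omega_\ell},\qquad x^\ell=\varphi(h^\ell),\qquad D_\ell=\operatorname{diag}\varphi'(h^\ell).\tag{1.1}$$
The letters may be input tokens, as in input-switched networks [8], or random routing decisions that depend on the state. Write $A_\ell=D_\ell W_{\omega_\ell}$ and $J_L=A_L\cdots A_1$. Let $s_1\ge\dots\ge s_N$ denote singular values, let $\nu_\ell$ be the spectral distribution of $A_\ell^\top A_\ell$, and let $S$ be the $S$-transform.

Firstly, for $0<\alpha<1$,
$$\frac1L\log s_{\lceil\alpha N\rceil}(J_L)=-\frac1{2L}\sum_{\ell=1}^L\log S_{\nu_\ell}(-\alpha)+o(1)\tag{1.2}$$
in probability as $N\to\infty$, **simultaneously for all large $L$** (Theorem 4.2). In particular, the depth may tend to infinity first.

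Secondly, for every sequence $L=L(N)\to\infty$, the pair
$$(J_LJ_L^\top)^{1/L},\qquad A_{L+1}^\top A_{L+1}$$
is asymptotically free (Theorem 4.3).

Lastly, fix two independent matrices with i.i.d. $\mathcal N(0,1/N)$ entries and multiply them in an order chosen by coin tosses. The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_N$ of this product satisfy
$$\max_k\big|e^{2\lambda_k}-(1-k/N)\big|\to0$$
in probability (Corollary 5.2).

### 1.2 Related Works

At fixed depth, asymptotic freeness is proved in [5] for Haar weights and in [23] for Gaussian weights, which may be shared. Formula (1.2) is the large-depth form of the product formula for $S$-transforms in [5, 17].

The triangle law is due to Newman [16], and Hanin and Paouris [12] treat the joint limit of depth and width. In these works every factor is a new independent rotation invariant matrix. For free operators, where the width is already infinite, the expression $-\frac12\log S(-\alpha)$ was found by Kargin [14]; see also [11, 20]. To our knowledge, the limit of the Lyapunov spectrum was not known for products drawn from a fixed finite set of random matrices, even in the linear case.

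The Lyapunov spectrum of a recurrent network with a single weight matrix was studied numerically in [7], and by cavity and mean-field calculations in [4, 22]. Our theorem needs a second matrix and does not prove those predictions. Rigorous lower bounds on Lyapunov exponents often use noise with a density, as in [2]. Our noise is finitely supported.

Several ideas of the proof have precedents. We bound the expected expansion of every subspace, in the tradition of Furstenberg [9]. Lemma 3.2 is a version of the relation between norms and angles behind the avalanche principle [10]. Comparing entropy $o(N^2)$ with concentration at speed $N^2$, and counting almost block diagonal matrices, come from free entropy theory; see [21] and [13]. Our counterexamples exchange Lyapunov directions, as in [3].

### 1.3 Organization of the Paper

Section 2 gives the setting and treats fixed depth. Section 3 contains the key argument. Section 4 proves the main results, and Section 5 applies them to networks and to random products. Section 6 shows that one matrix is not enough and describes what remains open.

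## 2 Preliminaries

### 2.1 Setting

We write $\operatorname{tr}$ for the normalized trace, $\|X\|_2^2=\operatorname{tr}X^\top X$, and $\nu_X$ for the spectral distribution of $X^\top X$. Fix integers $Q\ge 2$, $r\ge1$ and constants $C_0,c_0,p>0$.

The orthogonal parts of the weights satisfy the following condition.

**(w)** $O_a=R_aO$ for $1\le a\le Q$. Here $O$ is Haar orthogonal, $R_1=I$, and $(R_2,\dots,R_Q)$ is a tuple of orthogonal random matrices independent of $O$. The law of $R_2$ is at most $e^{C_0N^2}$ times the Haar measure.

**Example 2.1.** Independent Haar matrices $O_1,\dots,O_Q$ satisfy (w). One may also take $R_2$ Haar distributed conditionally on $\|R_2-I\|\le\eta$, for any fixed $\eta\in(0,1)$. Indeed, the orthogonal group is covered by $(3/\eta)^{N^2}$ translates of this set.

The rest of each layerwise Jacobian belongs to a deterministic set $\mathcal X_N$ of invertible matrices. Put
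$$\varrho_N(\delta)=\sup_{X\in\mathcal X_N}\frac1N\sum_{i>(1-\delta)N}|\log s_i(X)|.$$
We assume the following.

**(x1)** $\|X\|\le C_0$ on $\mathcal X_N$.

**(x2)** $\lim_{\delta\to0}\limsup_N\varrho_N(\delta)=0$.

**(x3)** For each $\xi>0$, the set $\mathcal X_N$ is covered by $e^{o(N^2)}$ balls of radius $\xi$ for $\|\cdot\|_2$.

Every bounded set of diagonal matrices satisfies (x3).

Let $\mathcal F_0$ be a $\sigma$-algebra for which all $O_a$ are measurable. Let $\mathcal F_\ell$ be generated by $\mathcal F_0$ and $\omega_1,\dots,\omega_\ell$. To every word $w$ we attach an $\mathcal F_0$-measurable matrix $X(w)$, and we set
$$X_\ell=X(\omega_1\cdots\omega_\ell),\qquad A_\ell=X_\ell O_{\omega_\ell},\qquad J_L=A_L\cdots A_1,\qquad \nu_\ell=\nu_{A_\ell}.$$
The abbreviation *w.h.p.* means "on an event of $\mathcal F_0$ whose probability tends to one as $N\to\infty$, all other parameters being fixed".

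**(d1)** $\mathbb P(\omega_{\ell+1}=a\mid\mathcal F_\ell)\ge p$ for $a=1,2$ and all $\ell$.

**(d2)** W.h.p., along every sequence of letters, all $X_\ell$ belong to $\mathcal X_N$, and among any $r$ consecutive ones at least one has $\operatorname{Var}(\nu_{X_\ell})\ge c_0$.

No independence between the $X_\ell$ and the $O_a$ is assumed. Our conclusions are invariant under rescaling, so **in Sections 2–4 we assume $\|X\|\le1$ on $\mathcal X_N$**. We always take $N$ large. By (x2), $\varrho_N(1)\le C_1$ for a constant $C_1$.

### 2.2 Basic Notations

For an invertible matrix $K$ and a subspace $E$, let $v(K,E)$ be $N^{-1}$ times the logarithm of the factor by which $K$ multiplies volume in $E$. Then
$$v(K'K,E)=v(K',KE)+v(K,E),\qquad v_k(K):=\max_{\dim E=k}v(K,E)=\frac1N\sum_{i\le k}\log s_i(K).$$

Put $\mathcal Y_N=\bigcup_a\mathcal X_NR_a$. A *block* of length $n$ is a product $K=Y_nO\cdots Y_1O$ with $Y_t\in\mathcal Y_N$. It is *pure* if all $Y_t\in\mathcal X_N$. It is *admissible* if among any $r$ consecutive $Y_t$ at least one has $\operatorname{Var}(\nu_{Y_t})\ge c_0$.

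Norms of exterior powers of the inverse are submultiplicative. Hence a block of length $n$ satisfies
$$\frac1N\sum_{i>(1-\delta)N}|\log s_i(K)|\le n\varrho_N(\delta).\tag{2.1}$$
In particular,
$$-C_1n\le v(K,E)\le0,\qquad s_i(K)\ge e^{-C_1n/\delta}\quad\text{for } i\le(1-\delta)N.\tag{2.2}$$

### 2.3 The S-Transform

Let $\nu$ be a probability measure on $(0,1]$ with $\int|\log x|\,d\nu<\infty$. For $0<\alpha<1$, let $y>0$ solve $\int\frac{x}{x+y}d\nu(x)=\alpha$. By the definition of the $S$-transform, $S_\nu(-\alpha)=(1-\alpha)/(\alpha y)$. Set
$$\lambda(\nu,\alpha)=-\tfrac12\log S_\nu(-\alpha),\qquad \Lambda(\nu,\alpha)=\int_0^\alpha\lambda(\nu,t)\,dt.$$
Since $S_{\mu\boxtimes\nu}=S_\mu S_\nu$ on $(-1,0)$ [1], both functions are additive under $\boxtimes$.

**Lemma 2.2.**

1. The function $\lambda(\nu,\cdot)$ is continuous, nonpositive and nonincreasing. It is strictly decreasing unless $\nu$ is a point mass. Moreover, $\Lambda(\nu,1)=\frac12\int\log x\,d\nu$.
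2. If $\nu^{(N)}\to\nu$ weakly and $\log x$ is uniformly integrable, then $\lambda(\nu^{(N)},\cdot)\to\lambda(\nu,\cdot)$ locally uniformly on $(0,1)$ and in $L^1(0,1)$.
3. For an invertible contraction $K$, we have $|v_k(K)-\Lambda(\nu_K,k/N)|\le\frac12\log2$.

*Proof.* The number $e^{2\lambda}=\alpha y/(1-\alpha)$ is the mean of $x$ under the probability measure proportional to $(x+y)^{-1}d\nu$. This mean increases with $y$, strictly unless $\nu$ is a point mass, and $y$ strictly decreases with $\alpha$. Put
$$I(\alpha)=\inf_{y>0}\Big\{\int\log(x+y)\,d\nu-(1-\alpha)\log y\Big\}.$$
The infimum is attained at the above $y$, so $I'(\alpha)=\log y$. Using $x+y\ge x^\alpha y^{1-\alpha}$ for the lower bounds, we get $I(0+)=0$ and $I(1-)=\int\log x\,d\nu$. Therefore
$$2\Lambda(\nu,\alpha)=I(\alpha)+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).\tag{2.3}$$
This proves 1.

In 2, the solutions $y$ converge for each $\alpha$. Monotonicity gives local uniform convergence, and Scheffé's lemma gives convergence in $L^1$.

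For 3, replace $x+y$ by $\max(x,y)$ in $I(k/N)$. The infimum becomes $2v_k(K)$, and it decreases by at most $\log2$. The last two terms of (2.3) have their sum in $[-\log2,0]$. ∎

By (x2), every sequence $\nu_{X^{(N)}}$ with $X^{(N)}\in\mathcal X_N$ has a subsequence to which part 2 applies. We refer to this fact as *compactness*. By (2.1) it also applies to blocks of fixed length.

### 2.4 Haar Distributed Orthogonal Random Matrices

Let $o$ be a Haar unitary free from $(M_N(\mathbb C),\operatorname{tr})$, and let $\tau$ be the trace of the free product.

**Lemma 2.3.** For every $*$-polynomial $P$,
$$\sup_{Y_1,\dots,Y_n\in\mathcal Y_N}|\operatorname{tr}P(O,Y_1,\dots,Y_n)-\tau P(o,Y_1,\dots,Y_n)|\to0$$
in probability.

*Proof.* Condition on the $R_a$. A Haar orthogonal matrix is asymptotically $*$-free from bounded deterministic real matrices that have a limit joint $*$-distribution [6]. Passing to subsequences, the difference tends to zero in probability for every deterministic sequence of tuples of contractions.

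The difference is Lipschitz in $O$ and in the $Y_t$ for $\|\cdot\|_2$, with a constant independent of $N$. On each component of the orthogonal group, such a function deviates from its mean by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2N^2}$ [15, Chapter 5]. A union bound over the net given by (x3) completes the proof. ∎

The algebras $o^jM_N(\mathbb C)o^{-j}$, $j\in\mathbb Z$, are free, and
$$Y_no\cdots Y_1o=Y_n\,(oY_{n-1}o^{-1})\cdots(o^{n-1}Y_1o^{1-n})\,o^n.\tag{2.4}$$
For a block $K$, write $\Phi_K(\alpha)=\sum_{t=1}^n\Lambda(\nu_{Y_t},\alpha)$.

**Proposition 2.4.** Fix $n$. W.h.p., every block $K$ of length at most $n$ satisfies $\max_k|v_k(K)-\Phi_K(k/N)|\le1$.

*Proof.* It suffices to treat length $n$. By Lemma 2.3 and (2.4), each moment of $\nu_K$ differs from that of $\nu_{Y_1}\boxtimes\dots\boxtimes\nu_{Y_n}$ by $o(1)$ in probability, uniformly in the block. Compactness and additivity of $\Lambda$ give $\sup_{K,\alpha}|\Lambda(\nu_K,\alpha)-\Phi_K(\alpha)|\to0$ in probability. Now use Lemma 2.2(3). ∎

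## 3 Key to Asymptotic Freeness

Since $v_k$ is subadditive, Proposition 2.4 gives the correct upper bound on $v_k(J_L)$ at every large depth. For the lower bound we follow a $k$-dimensional subspace through the network. At a late time we know nothing about it, so we need a way to recover from an arbitrary position.

### 3.1 Notations

For each invertible $K$, fix a singular value decomposition $Ke_i=s_if_i$. Put
$$U_j(K)=\operatorname{span}(f_1,\dots,f_j),\qquad F_j(K)=\operatorname{span}(e_{j+1},\dots,e_N).$$
We write $P_F$ for the orthogonal projection onto $F$.

A subspace $G$ is *$\eta$-close* to $F$ if $\operatorname{dist}(x,F)\le\eta|x|$ for all $x\in G$. Let $Nd_\eta(E,F)$ be the number of singular values of $P_{F^\perp}|_E$ that are at most $\eta$. This is the largest dimension of a subspace of $E$ that is $\eta$-close to $F$. Moreover, $\operatorname{dist}(x,F)\ge\eta|x|$ on a subspace of $E$ of codimension $Nd_\eta(E,F)$.

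For $\eta\le1/3$ and any subspaces $E,U,F$,
$$d_\eta(E,U)+d_\eta(E,F)\le\frac{\dim E}N+d_{3\eta}(U,F).\tag{3.1}$$
Indeed, if $G$ is $\eta$-close to both $U$ and $F$, then $P_U$ is injective on $G$ and $P_UG$ is $3\eta$-close to $F$.

### 3.2 Geometry of Long Blocks

**Lemma 3.1.** For each $\kappa\in(0,1)$ there are $\gamma,\varepsilon_0>0$ such that the following holds for large $N$. If $K$ is an admissible block of any length $n\ge r$ and $\max_k|v_k(K)-\Phi_K(k/N)|\le\varepsilon_0n$, then
$$s_i(K)\ge e^{\gamma n}s_j(K)\quad\text{whenever } j-i\ge\kappa N.$$

*Proof.* Let $t=\lceil\kappa N/5\rceil$. Both $k\mapsto v_k(K)$ and $\Phi_K$ are concave. Comparing their increments over $[i,i+t]$ and $[j-t,j]$ gives
$$\log s_i-\log s_j\ge\Phi_K'\Big(\frac{i+t}N\Big)-\Phi_K'\Big(\frac{j-t}N\Big)-\frac{20\varepsilon_0n}\kappa.$$
The two arguments lie in $[\kappa/5,1-\kappa/5]$ and differ by at least $\kappa/2$. Every factor of $K$ makes a nonnegative contribution to the difference of derivatives. By compactness and strict monotonicity, each factor of variance at least $c_0$ contributes at least some $\gamma_0(\kappa)>0$. There are at least $n/(2r)$ such factors. Take $\varepsilon_0$ small. ∎

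By Proposition 2.4, for each large fixed $n$ this lemma applies w.h.p. to all admissible blocks of length $n$.

**Lemma 3.2.** Let $\kappa\in(0,1)$ and $\theta=e^{-9/\kappa}$. For all sufficiently large fixed $n,n'$, w.h.p. all admissible blocks $K,K'$ of these lengths satisfy
$$d_\theta(U_j(K),F_j(K'))\le\kappa\qquad(0\le j\le N).$$

*Proof.* Primes refer to $K'$. Let $V=(\langle e'_a,f_b\rangle)_{a,b}$, let $[j]=\{1,\dots,j\}$, and write $s^I=\prod_{i\in I}s_i$. In singular bases, the entries of $\bigwedge^j(K'K)$ are $s'^{I'}\det(V_{I'I})s^I$, and this matrix has at most $2^N$ rows.

Proposition 2.4 gives $v_j(K'K)\ge v_j(K')+v_j(K)-3$. Hence there are $I,I'$ of size $j$ with
$$\frac{s'^{I'}}{s'^{[j]}}\cdot|\det V_{I'I}|\cdot\frac{s^I}{s^{[j]}}\ge e^{-4N}.$$
Each factor is at most one, so each is at least $e^{-4N}$.

If $|[j]\setminus I|\ge\kappa N/4$, at least $\kappa N/9$ of the missing indices are at most $j-\kappa N/8$. Lemma 3.1, used with $\kappa/8$, then gives $s^I/s^{[j]}\le e^{-\gamma n\kappa N/9}$. This is impossible for large $n$. Thus $|[j]\setminus I|<\kappa N/4$, and likewise for $I'$.

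Suppose the assertion fails. Then $|V_{[j][j]}x|\le\theta|x|$ on a subspace of dimension greater than $\kappa N$. Require also that $x$ be supported in $I\cap[j]$ and that $Vx$ vanish on $I'\setminus[j]$. These are fewer than $\kappa N/2$ conditions. So $V_{I'I}$ has at least $\kappa N/2$ singular values not exceeding $\theta$, and $|\det V_{I'I}|\le e^{-9N/2}$. This is a contradiction. ∎

The next lemma is deterministic. It describes what a matrix does to the part of a subspace that avoids its slow directions.

**Lemma 3.3.** Let $K,\hat K$ be invertible contractions, let $\dim E=k$, and let $\eta,\kappa\in(0,1)$.

1. With $d=d_\eta(E,F_k(K))$,
$$v(K,E)\ge v_k(K)+\log\eta-\frac1N\sum_{i>(1-d)N}|\log s_i(K)|.$$
2. Let $t=\lceil\kappa N\rceil$. Suppose that $s_i(\hat K)\ge4\eta^{-2}s_{i+t}(\hat K)$ for all $i\le N-t$, and that $\|K-\hat K\|_2\le\frac14\sqrt\kappa\,\eta^2s_{N-t}(\hat K)$. Then for every $j$,
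$$d_\eta(KE,U_j(\hat K))\ge k/N-d_\eta(E,F_j(\hat K))-3\kappa.$$

*Proof.* 1. Let $P$ project onto $F_k(K)^\perp$. Choose $G\subset E$ of codimension $dN$ on which $|Px|\ge\eta|x|$. Since $|Kx|\ge|KPx|$ and $K$ is a contraction,
$$v(K,G)\ge\log\eta+v(K,PG)\ge\log\eta+v(K,F_k(K)^\perp)=\log\eta+v_k(K).$$
The inverse of the induced map $E/G\to KE/KG$ is a compression of $K^{-1}$. So the volume factor of the induced map is at least the product of the $dN$ smallest singular values of $K$.

2. Singular values and vectors now refer to $\hat K$. If $j\le t$, the right side is negative. Otherwise put $i=j-t$.

Start from the subspace of $E$ on which $\operatorname{dist}(x,F_j(\hat K))\ge\eta|x|$. Require that $x\perp e_{i+1},\dots,e_j$. At most $\kappa N$ singular values of $K-\hat K$ exceed $\eta^2s_i/4$, and we also require $x$ to be orthogonal to their right singular vectors. These are at most $3\kappa N$ conditions. A remaining unit vector satisfies
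$$|Kx|\ge\eta s_i-\eta^2s_i/4\ge\eta s_i/2,\qquad \operatorname{dist}(Kx,U_j(\hat K))\le s_j+\eta^2s_i/4\le\eta^2s_i/2.$$
The assertion follows. ∎

### 3.3 Split Subspaces

The Grassmannian has dimension of order $N^2$, which is too large for a union bound. We show that the subspaces which split along two transverse flags form a much smaller family.

**Lemma 3.4.** Let $m\ge2$, let $\theta,\rho\in(0,1)$, and let $0<\delta\le1/(2m)$. Put $\eta=\rho\theta^2/(24m)$ and $j_q=\lfloor qN/m\rfloor$. Let $U_0\subset\dots\subset U_m$ and $F_0\supset\dots\supset F_m$ satisfy
$$\dim U_q=j_q,\qquad \dim F_q=N-j_q,\qquad d_\theta(U_q,F_q)\le\delta.$$
Then there is a family $\mathcal E$ of at most $(20m/(\theta\rho))^{4N^2/m}$ subspaces with the following property. If $\dim E=k$ and
$$d_\eta(E,U_q)+d_\eta(E,F_q)\ge k/N-\delta\qquad(0\le q\le m),\tag{3.2}$$
then some $\hat E\in\mathcal E$ has $\dim\hat E\le k$ and $d_\rho(E,\hat E)\ge k/N-2m\delta$.

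*Proof.* Firstly, we construct $\mathcal E$. For $1\le q\le m$, let $V_q\subset U_q$ be spanned by the right singular vectors of $P_{F_{q-1}^\perp}|_{U_q}$ with singular value at most $\theta$. Since $V_q\cap U_{q-1}$ is $\theta$-close to $F_{q-1}$,
$$\dim V_q\le j_q-j_{q-1}+\delta N\le2N/m.$$
Put $B=4m/\theta$. Measure the distance between subspaces by the operator norm of the difference of their projections. By volume comparison, the subspaces of $V_q$ have a $\rho/(2B)$-net of size at most $(5B/\rho)^{4N^2/m^2}$. Let $\mathcal E$ consist of all sums $\hat L_1+\dots+\hat L_m$ of elements of these nets.

Secondly, we decompose $E$. Let $G_q,H_q\subset E$ be subspaces of maximal dimension that are $\eta$-close to $U_q$ and $F_q$, respectively. Then $G_0=0$ and $G_m=E$. By (3.2),
$$\dim(G_q\cap H_{q-1})\ge\dim G_q-\dim G_{q-1}-\delta N.$$
So we can choose $L_q\subset G_q\cap H_{q-1}$ with $k-m\delta N\le\sum_q\dim L_q\le k$.

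For $x\in L_q$, the vector $P_{U_q}x$ is within $2\eta|x|$ of $F_{q-1}$, hence within $2\eta|x|/\theta$ of $V_q$. Thus $L_q$ is $3\eta/\theta$-close to $V_q$, and $3\eta/\theta=\rho/(2B)$. Let $\hat L_q$ be a net element nearest to $P_{V_q}L_q$. Then $\dim\hat L_q\le\dim L_q$, and $L_q$ is $\rho/B$-close to $\hat L_q$. Set $\hat E=\sum_q\hat L_q$.

Lastly, we control cancellation in the sum of the $L_q$. For $x_q\in L_q$, write
$$y_q=x_1+\dots+x_q,\qquad x=y_m,\qquad \Sigma=\sum_q|x_q|.$$
For each $q<m$, require that $P_{U_q}y_q$ belong to a fixed subspace of $U_q$, of codimension at most $\delta N$, on which $\operatorname{dist}(\cdot,F_q)\ge\theta|\cdot|$. These are at most $m\delta N$ linear conditions on $(x_1,\dots,x_m)$.

Since the flags are nested, $y_q$ is within $\eta\Sigma$ of $U_q$, and $x-y_q$ is within $\eta\Sigma$ of $F_q$. Hence $\theta|y_q|\le|x|+3\eta\Sigma$, and
$$\Sigma\le2m\max_q|y_q|\le\frac{2m}\theta|x|+\frac\Sigma2.$$
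So $\Sigma\le B|x|$. The sum map is therefore injective on the tuples that satisfy our conditions. Its image is a subspace of $E$ of dimension at least $k-2m\delta N$ that is $\rho$-close to $\hat E$. ∎

The following small ball bound is a crude form of known estimates; see [19].

**Lemma 3.5.** Let $V$ be Haar orthogonal and let $\dim E+\dim F\le N$. For $\kappa,\rho\in(0,1)$ and large $N$,
$$\mathbb P\big(d_\rho(VE,F)\ge\kappa\big)\le C^{N^2}\rho^{\kappa^2N^2/18},$$
where $C$ is an absolute constant.

*Proof.* Enlarge $E$ to dimension $k=N-\dim F$. We may assume $k\ge\kappa N$. Put $t=\lceil\kappa N/3\rceil$ and fix $E'\subset E$ of dimension $k-t$. Let $Z$ be the volume factor of $P_{F^\perp}V|_{E'}$. On the event in question, this contraction has at least $t$ singular values not exceeding $\rho$. Thus $Z\le\rho^t$.

Let $G$ be an $N\times(k-t)$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. By polar decomposition, $\operatorname{vol}(P_{F^\perp}G)$ has the law of $Z\operatorname{vol}(G)$ with independent factors. Also $\mathbb E\operatorname{vol}(G)^2\le1$. Jensen's inequality and Gram–Schmidt orthogonalization give
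$$\mathbb EZ^{-t/2}\le\mathbb E\operatorname{vol}(P_{F^\perp}G)^{-t/2}=\prod_{i=t+1}^k\mathbb E(\chi_i/\sqrt N)^{-t/2},$$
where $\chi_i$ is a chi variable with $i$ degrees of freedom. Each factor is at most its value at $i=t$, which is
$$(N/2)^{t/4}\,\Gamma(t/4)/\Gamma(t/2)\le C^N.$$
Markov's inequality completes the proof. ∎

### 3.4 Resetting a Subspace

Put $R=O^\top R_2O$. Conditionally on $O$, its law is at most $e^{C_0N^2}$ times the Haar measure. Since $XO_2=XOR$, the product of the layers along the word $21^{n-1}$ has the form $KR$ with $K$ pure.

**Proposition 3.6.** For each $\kappa\in(0,1)$ there are $\eta>0$ and integers $M,n$ such that, for each fixed $T\ge n$, the following holds w.h.p.

Let $E_0$ be any subspace and $k=\dim E_0$. Let $K_1,\dots,K_{M+1}$ be any admissible pure blocks of length $n$, and put $E_i=K_i\cdots K_1E_0$. Then there is $i\in\{1,\dots,M\}$ such that
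$$d_\eta\big(KRE_i,F_k(K')\big)\le3\kappa$$
for every admissible pure block $K$ of length $n$ and every admissible block $K'$ of length between $n$ and $T$.

The essential points are that $E_0$ may depend on all the weights and that $M,n,\eta$ do not depend on $T$.

*Proof.* We choose the constants in the following order:
$$m=\lceil144/\kappa^2\rceil,\quad\delta=\frac\kappa{2m},\quad\kappa'=\frac\delta{5m},\quad M=\lceil1/\kappa'\rceil,\quad\theta=e^{-9/\kappa'}.$$
Since $4/m\le\kappa^2/36$, we can choose $\rho\in(0,1/3)$ so small that
$$e^{C_0}\,C\,\Big(\frac{20m}{\theta\rho}\Big)^{4/m}(3\rho)^{\kappa^2/18}\le e^{-1},\tag{3.3}$$
with $C$ from Lemma 3.5. Put $\eta=\rho\theta^2/(24m)$, so that $\eta\le\rho$ and $3\eta\le\theta$. Take $n$ so large that Lemma 3.2 applies with $\kappa'$ to all fixed lengths at least $n$, and Lemma 3.1 applies with $\kappa'$ and gives $e^{\gamma n}\ge4\eta^{-2}$.

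By (x3), there is a set $\mathcal N$ of $e^{o(N^2)}$ admissible pure blocks of length $n$, depending only on $O$, such that every admissible pure block $K$ of length $n$ has an approximant $\hat K\in\mathcal N$ with
$$\|K-\hat K\|_2\le\tfrac14\sqrt{\kappa'}\,\eta^2e^{-C_1n/\kappa'}.$$
By (2.2), w.h.p. Lemma 3.3(2) applies with $\kappa'$ to all these pairs $(K,\hat K)$.

*Step 1: some $E_i$ is split.* For $1\le i\le M$ and $0\le q\le m$, set
$$u_i^q=d_\eta(E_i,U_{j_q}(\hat K_i)),\qquad g_i^q=\frac kN-u_i^q-d_\eta(E_i,F_{j_q}(\hat K_{i+1})),$$
and define $u_{M+1}^q$ in the same way. Note that $g_i^0=g_i^m=0$. Inequality (3.1) with Lemma 3.2 gives the lower bound, and Lemma 3.3(2) the upper bound, in
$$-\kappa'\le g_i^q\le u_{i+1}^q-u_i^q+3\kappa'.$$
The upper bound telescopes:
$$\sum_{i=1}^M\sum_{q=1}^{m-1}(g_i^q+\kappa')\le m(1+4M\kappa')\le M\delta.$$
All summands are nonnegative. So there is $i$ with $g_i^q\le\delta$ for every $q$. This is (3.2) for the flags $U_{j_q}(\hat K_i)$ and $F_{j_q}(\hat K_{i+1})$. Lemma 3.4 gives $\hat E$ in the family attached to these flags, with
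$$\dim\hat E\le k,\qquad d_\rho(E_i,\hat E)\ge k/N-\kappa.\tag{3.4}$$

*Step 2: $R$ puts all split subspaces in general position.* Condition on $O$. Consider all pairs in $\mathcal N^2$ whose flags satisfy the hypothesis of Lemma 3.4, all $\hat E$ in their families, all $k\ge\dim\hat E$, and all $\hat K\in\mathcal N$. These objects are now deterministic. By Lemma 3.5 and (3.3),
$$d_{3\rho}(R\hat E,F_k(\hat K))\le\kappa$$
holds for all of them, except with probability $e^{-N^2+o(N^2)}$. Together with (3.4) and (3.1), this gives
$$d_\rho(RE_i,F_k(\hat K))\le2\kappa\qquad\text{for every }\hat K\in\mathcal N.$$

*Step 3: the next block erases the memory of $E_0$.* Lemma 3.3(2) now gives
$$d_\eta(KRE_i,U_k(\hat K))\ge k/N-2\kappa-3\kappa'.$$
By Lemma 3.2, w.h.p. $d_\theta(U_k(\hat K),F_k(K'))\le\kappa'$ for all admissible $K'$ of length between $n$ and $T$. One more use of (3.1) yields
$$d_\eta(KRE_i,F_k(K'))\le2\kappa+4\kappa'\le3\kappa.$$
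This completes the proof. ∎

## 4 Asymptotic Freeness of Layerwise Jacobians

Write $J_{\ell,\ell'}=A_{\ell'}\cdots A_{\ell+1}$. The word that resets a subspace is rare, but its effect lasts for any fixed time $T$. This gives the following estimate.

**Proposition 4.1.** Assume (w), (x1)–(x3), (d1) and (d2). Let $\varepsilon>0$. For every sufficiently large fixed $T$, w.h.p. we have
$$\mathbb P\Big(v(J_{\ell,\ell+T},J_\ell E)<\sum_{t=\ell+1}^{\ell+T}\Lambda(\nu_t,k/N)-\varepsilon T\ \Big|\ \mathcal F_\ell\Big)\le\varepsilon$$
for all $\ell\ge0$, all $k$, and all deterministic subspaces $E$ of dimension $k$.

*Proof.* Choose $\kappa$ with $\limsup_N\varrho_N(3\kappa)<\varepsilon/2$. Take $\eta,M,n$ from Proposition 3.6 and put $T_1=(M+1)n$.

At any time $\ell'$, consider the continuation of the current word by $T_1$ letters $1$. It determines $\mathcal F_{\ell'}$-measurable admissible pure blocks $K_1,\dots,K_{M+1}$. Proposition 3.6 with $E_0=J_{\ell'}E$ provides an index $i$. By (d1), with conditional probability at least $p^{T_1}$ the letters that actually follow begin with
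$$1^{in}\,2\,1^{n-1}.$$
In that case the first $in$ layers are those of $K_1,\dots,K_i$, because each $X_t$ depends only on the letters up to time $t$. At the end $\sigma$ of this word, $J_\sigma E=KRE_i$ for an admissible pure block $K$. We call this a success.

Choose $w$ with $(1-p^{T_1})^w\le\varepsilon$, and make attempts at the times $\ell,\ell+T_1,\dots,\ell+(w-1)T_1$. With conditional probability at least $1-\varepsilon$, one of them succeeds, at a time $\sigma\le\ell+wT_1$.

Let $T\ge wT_1+n$. Then Proposition 3.6 applies to $K'=J_{\sigma,\ell+T}$. Lemma 3.3(1), (2.1) and Proposition 2.4 give
$$v(K',J_\sigma E)\ge\Phi_{K'}(k/N)-1+\log\eta-\varepsilon T/2.$$
By (2.2), the layers between $\ell$ and $\sigma$ contribute at least $-C_1wT_1$. Since $\Lambda\le0$, the assertion holds once
$$\varepsilon T/2\ge1+\log(1/\eta)+C_1wT_1.$$
This completes the proof. ∎

We can now prove the main theorem.

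**Theorem 4.2.** Assume (w), (x1)–(x3), (d1) and (d2). For all $\alpha\in(0,1)$ and $\varepsilon>0$,
$$\lim_{L_0\to\infty}\limsup_{N\to\infty}\ \mathbb P\left(\sup_{L\ge L_0}\Big|\frac1L\log s_{\lceil\alpha N\rceil}(J_L)+\frac1{2L}\sum_{\ell=1}^L\log S_{\nu_\ell}(-\alpha)\Big|>\varepsilon\right)=0.$$

*Proof.* Put $\Phi_L=\sum_{\ell\le L}\Lambda(\nu_\ell,\cdot)$. Fix $\varepsilon'>0$ and take $T\ge1/\varepsilon'$ as in Proposition 4.1. Fix a subspace $E$ of dimension $k$, and divide time into windows of length $T$.

Call a window bad if the event in Proposition 4.1 occurs for it. By Azuma's inequality, for every $w\ge w_0$ at most $2\varepsilon'w$ of the first $w$ windows are bad, except with probability
$$\sum_{w\ge w_0}e^{-\varepsilon'^2w/2}+o(1).$$
Use (2.2) on the bad windows and on the last incomplete window. For the upper bound, use subadditivity and Proposition 2.4. We obtain, for all $L\ge w_0T$,
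$$\Phi_L(k/N)-C'(\varepsilon'L+T)\le v(J_L,E)\le v_k(J_L)\le\Phi_L(k/N)+C'(\varepsilon'L+T),\tag{4.1}$$
where $C'=1+2C_1$.

Apply this for finitely many values of $k/N$ that form a fine grid. By (2.1) and compactness, both $v_k(J_L)/L$ and $\Phi_L(k/N)/L$ vary little between neighboring grid points, uniformly in $L$. Therefore
$$\sup_{L\ge L_0}\ \max_k\ \frac1L|v_k(J_L)-\Phi_L(k/N)|\to0\tag{4.2}$$
in probability, as $N\to\infty$ and then $L_0\to\infty$.

Finally, for $t=\lfloor\delta N\rfloor$ with $\delta>0$ small,
$$\frac Nt(v_{k+t}-v_k)\le\log s_k\le\frac Nt(v_k-v_{k-t}).$$
By compactness, $\sup_{X\in\mathcal X_N}|\lambda(\nu_X,\alpha\pm2\delta)-\lambda(\nu_X,\alpha)|$ tends to zero as $N\to\infty$ and then $\delta\to0$. The theorem follows from (4.2). ∎

The next result is the counterpart at unbounded depth of [5, Proposition 4.2]. We do not assume that the spectral distributions converge, so we express freeness through centered moments.

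**Theorem 4.3.** Under the same assumptions, let $L=L(N)\to\infty$ at any rate. Put $B=(J_LJ_L^\top)^{1/L}$ and $B'=A_{L+1}^\top A_{L+1}$. Then for all polynomials $f_1,g_1,\dots,f_s,g_s$,
$$\operatorname{tr}\prod_{i=1}^s\big(f_i(B)-\operatorname{tr}f_i(B)\big)\big(g_i(B')-\operatorname{tr}g_i(B')\big)\to0$$
in probability.

*Proof.* We show that $B$ is approximately determined by the last $T$ layers. Fix $\beta,\kappa\in(0,1)$, put $k=\lfloor\beta N\rfloor$, and fix $E$ of dimension $k$. Let $\gamma$ be given by Lemma 3.1 for $\kappa/2$. Let $K=J_{L-T,L}$, and consider the two triples
$$(J,E',n)=(J_L,E,L),\qquad (J,E',n)=(K,J_{L-T}E,T).$$
Let $\varepsilon$ be small, with $\varepsilon<\kappa\gamma/6$, and let $T$ be large. By (4.1), (4.2), Propositions 2.4 and 4.1, and Lemma 3.1, with probability at least $1-\varepsilon-o(1)$ both triples satisfy
$$v_k(J)-v(J,E')\le\varepsilon n,\qquad s_i(J)\ge e^{\gamma n}s_j(J)\quad\text{for } j-i\ge\kappa N/2.$$

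We claim that then $d_\kappa(JE',U_k(J))\ge k/N-\kappa$. Otherwise, on a subspace of $E'$ of dimension greater than $\kappa N$,
$$\kappa|Jx|\le\operatorname{dist}(Jx,U_k(J))\le s_{k+1}(J)|x|.$$
For the at least $\kappa N/3$ indices $i$ in $(k-\kappa N,\,k-\kappa N/2]$, this gives $s_i(J|_{E'})\le\kappa^{-1}e^{-\gamma n}s_i(J)$. For all other indices, $s_i(J|_{E'})\le s_i(J)$. Hence
$$v_k(J)-v(J,E')\ge\frac\kappa3(\gamma n+\log\kappa)>\varepsilon n,$$
a contradiction.

For both triples, $JE'=J_LE$. The claim gives $\|P_{J_LE}-P_{U_k(J)}\|_2^2\le4\kappa$, and so
$$\|P_{U_k(J_L)}-P_{U_k(K)}\|_2\le4\sqrt\kappa.$$
Let $\psi$ be the piecewise linear function equal to $0$ below $s_k(K)^2/2$ and to $1$ above $s_k(K)^2$. The separation of singular values gives $\|P_{U_k(K)}-\psi(KK^\top)\|_2\le\sqrt\kappa$. By (2.2), the Lipschitz constant of $\psi$ is bounded in terms of $T$ and $\beta$.

Now $B=\int_0^1\mathbf 1_{(t,1]}(B)\,dt$, and each projection in the integral is of the form $P_{U_j(J_L)}$. Round $j/N$ to a finite grid of values $\beta$ and apply the above to each of them. We conclude that for every $\zeta>0$ there is $T$ such that
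$$\|B-g(KK^\top)\|_2\le\zeta$$
with probability at least $1-\zeta-o(1)$. Here $g:[0,1]\to[0,1]$ is random, and its Lipschitz constant is bounded independently of $N$. Such functions are uniformly approximated by finitely many polynomials.

After replacing $O$ by $o$, formula (2.4) puts $KK^\top$ in the algebra generated by the $o^jM_N(\mathbb C)o^{-j}$ with $j\ge0$. The matrix $B'$ goes to $o^{-1}M_N(\mathbb C)o$. These algebras are free. Lemma 2.3 thus proves the assertion for $g(KK^\top)$ in place of $B$. Let $\zeta\to0$. ∎

## 5 Application

### 5.1 Networks with Finitely Many Weight Matrices

We verify the assumptions for the network (1.1). Its weights, biases and input are $\mathcal F_0$-measurable, and its letters satisfy (d1). The input may depend on the weights. Where $\varphi$ has a corner, $\varphi'$ denotes a one-sided derivative.

**Corollary 5.1.** The conclusions of Theorems 4.2 and 4.3 hold in each of the following cases.

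1. The $W_a$ are independent with i.i.d. $\mathcal N(0,\sigma_w^2/N)$ entries, and $|\varphi'|$ is bounded above and away from zero. The input and biases are arbitrary.
2. The weights are as in 1, $\varphi=\tanh$, and the input and biases have Euclidean norm $O(\sqrt N)$.
3. $W_a=\sigma_wO_a$ with (w), $\varphi=\tanh$, and $|x^0|=O(\sqrt N)$. Each $b_a$ has law $\mathcal N(0,\sigma_b^2I)$ with $\sigma_b>0$ and is independent of the weights.

*Proof.* In case 1, the possible matrices $D_\ell$ clearly form a set satisfying (x1)–(x3). In cases 2 and 3, w.h.p. $|h^\ell|\le C\sqrt N$ along all words. Since $|\log\tanh'(h)|\le2|h|$, the Cauchy–Schwarz inequality gives (x2) for the set $\{\operatorname{diag}\tanh'(h):|h|\le C\sqrt N\}$. Conditions (x1) and (x3) are again clear.

*Gaussian weights.* Write $W_a=\Sigma_aO_a$ with $\Sigma_a=(W_aW_a^\top)^{1/2}$. The $O_a$ are independent Haar matrices, independent of the $\Sigma_a$. Condition on the $\Sigma_a$, and let $\mathcal X_N$ consist of the products $D\Sigma_a$ with $D$ as above.

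Almost surely $\|W_a\|\to2\sigma_w$, and $\nu_{W_a}$ tends to the Marchenko–Pastur law. Writing the determinant as a product of chi variables shows that $\int\log x\,d\nu_{W_a}\to\log\sigma_w^2-1$, which is the logarithmic moment of that law. Hence $\log x$ is uniformly integrable, and (x1)–(x3) hold.

For (d2), note that each $D$ has at least $0.99N$ diagonal entries of modulus at least some $c>0$. Also $N^{-1}\sum_{i\ne j}(W_aW_a^\top)_{ij}^2\to\sigma_w^4$. Keeping only off-diagonal entries of $DW_aW_a^\top D$, we get
$$\operatorname{Var}(\nu_{D\Sigma_a})\ge c^4\big(\sigma_w^4-0.02\|W_a\|^4-o(1)\big)\ge c^4\sigma_w^4/2.$$

*Orthogonal weights.* Take $X_\ell=\sigma_wD_\ell$. We prove (d2) with $r=2$. For small $\zeta>0$, call $h$ *flat* if there is $t\in\zeta\mathbb Z\cap[0,C+1]$ such that $\big||h_i|-t\big|\le\zeta$ for all but $\zeta^2N$ indices. The function $\tanh'$ is even and strictly decreasing on $[0,\infty)$. By tightness, every $h$ with $|h|\le C\sqrt N$ that is not flat gives variance at least some $c_0(\zeta)>0$.

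Suppose that both $h$ and $W_a\tanh(h)+b_a$ are flat, with levels $t$ and $t'$. Then $\tanh(h)$ is within $3\zeta\sqrt N$ of $\tanh(t)u$ for some $u\in\{\pm1\}^N$. So at least half of the coordinates of $\tanh(t)W_au+b_a$ lie within $C'\zeta$ of $\pm t'$.

For fixed $a,u,t,t'$, this has probability at most $2^N(C''\zeta)^{N/2}$ over $b_a$, with $C''$ independent of $\zeta$. For small $\zeta$, a union bound shows that w.h.p. two consecutive vectors are never both flat. ∎

Case 3 includes two letters with $b_1=b_2$ and with $\|W_1-W_2\|$ as small as we like, by Example 2.1. The second letter may have any positive frequency.

### 5.2 Lyapunov Spectra of Finitely Supported Random Products

Let the letters be i.i.d. with positive probabilities $p_1,\dots,p_Q$, and independent of the weights. For fixed weights, the Lyapunov exponents
$$\lambda_k=\lim_{L\to\infty}\frac1L\log s_k(W_{\omega_L}\cdots W_{\omega_1})$$
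exist almost surely and depend only on the weights and on the $p_a$.

**Corollary 5.2.** Let $Q\ge2$.

1. Let $W_a=\Sigma_aO_a$ with (w). Suppose that the $\Sigma_a$ are deterministic, that they and their inverses are bounded in norm, and that $\nu_{\Sigma_a}$ tends to a law $\mu_a$ which is not a point mass. Then for $0<\alpha<1$,
$$\lambda_{\lceil\alpha N\rceil}\to-\frac12\sum_ap_a\log S_{\mu_a}(-\alpha)\quad\text{in probability.}$$
2. Let the $W_a$ be independent with i.i.d. $\mathcal N(0,\sigma_w^2/N)$ entries. Then
$$\max_k\big|e^{2\lambda_k}-\sigma_w^2(1-k/N)\big|\to0\quad\text{in probability.}$$

*Proof.* Part 1 follows from Theorem 4.2 and the law of large numbers.

For part 2, the Marchenko–Pastur law has $S(z)=\sigma_w^{-2}(1+z)^{-1}$. Corollary 5.1 with $\varphi(x)=x$ gives $e^{2\lambda_{\lceil\alpha N\rceil}}\to\sigma_w^2(1-\alpha)$. By monotonicity in $k$, it remains to bound $\lambda_1$ from above.

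For every $n$, we have $\lambda_1\le n^{-1}\max\log\|W_{a_n}\cdots W_{a_1}\|$, where the maximum is over words of length $n$. By (2.4), the squared singular values of each word have as their limit law the $n$-fold free multiplicative convolution of the Marchenko–Pastur law. By strong convergence [18], the squared norm of each word tends to the right edge of this Fuss–Catalan law, namely $\sigma_w^{2n}(n+1)^{n+1}/n^n$. Let $n\to\infty$. ∎

The triangle law also describes nonlinear networks with Gaussian weights and $|\varphi'|=1$, for example with the absolute value or a triangle wave as activation. In that case $\nu_\ell=\nu_{W_{\omega_\ell}}$ for every state. So for every input, and uniformly at large depth,
$$\frac1L\log s_{\lceil\alpha N\rceil}(J_L)\to\frac12\log\big(\sigma_w^2(1-\alpha)\big).$$
For $\sigma_w>1$, the fraction of exponentially expanding directions tends to $1-\sigma_w^{-2}$.

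## 6 Discussion

We have shown that the free description of the Jacobian survives unlimited reuse of the weights. In the generality of Theorem 4.2, the second matrix is necessary.

**Proposition 6.1.** If all letters equal $1$, the conclusion of Theorem 4.2 can fail although (x1)–(x3) and (d2) hold.

*Proof.* Let $N=2k$ and $D=\operatorname{diag}(I_k,\frac12I_k)$. Let $\mathcal X_N$ consist of the matrices $HD$, where $H$ is the identity or a reflection. They all have the same singular values and lie within $2/\sqrt N$ of $D$ for $\|\cdot\|_2$.

Put $n=N^2$ and $K=(DO)^n$. Given two distinct $k$-dimensional subspaces, a suitable reflection of the first increases the dimension of their intersection. Apply this at step $t$ to the current image of $U_k(K)$ and to $(DO)^{t-k}F_k(K)$. We obtain a pure block $G$ of length $k$ with $GU_k(K)=F_k(K)$.

In singular bases, $G$ has a zero $[k]\times[k]$ block. So a $k\times k$ minor $G_{I'I}$ vanishes unless $I$ or $I'$ omits at least $k/2$ elements of $[k]$.

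Suppose that the conclusion held for both $K$ and $KGK$. Integrating over $\alpha$ would give $v_k(KGK)=2v_k(K)+o(n)$. Lemma 3.1 would also apply to $K$. The expansion in the proof of Lemma 3.2 would then give $v_k(KGK)\le2v_k(K)-cn+\log2$ for some $c>0$. This is a contradiction. ∎

Several questions remain. The standard recurrent network has one weight matrix, and its tokens enter only through the bias. Our proof does not cover it, because Step 2 of Proposition 3.6 needs a rotation that is still random given the flags.

Theorem 4.2 expresses the exponents through the empirical laws $\nu_\ell$ of the single layers. We have identified these laws for linear activations and for $|\varphi'|=1$. For $\tanh$, we have not proved that they follow the Gaussian mean-field recursion at unbounded depth.

Except in Corollary 5.2(2), we do not control $o(N)$ outlying exponents. Finally, the reset word is very rare, so our bounds on the depth at which (1.2) sets in are independent of $N$ but large.
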